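\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[most]{tcolorbox}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\N}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\I}[1]{\mathbb{I}[#1]}
\newcommand{\opo}{o_P(1)}
\newcommand{\opn}{o_P(n^{-1/2})}
\newcommand{\Opn}{O_P(n^{-1/2})}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\newcommand{\titleString}{A Short Proof of Asymptotic Normality for Covariate-Adjusted Survival Curves in Stratified Trials}

\begin{document}
\title{\Large\titleString}
\author{Claude}
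\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trials with time-to-event endpoints often combine stratified randomization with covariate adjustment. \citet{Kim26} state that a targeted estimator of the survival curve is asymptotically normal in such trials, with an explicit variance, even when the hazard is learned data-adaptively and inconsistently. We give a short, self-contained proof of asymptotic normality from a telescoping identity that holds patient by patient. With cross-fitting, it needs no empirical process theory and no limit theorem for dependent data. The stated variance cannot be proved in full generality, because it is incorrect: under misspecification it omits two terms, which come from estimating the propensity score and the censoring distribution. We give counterexamples, prove the theorem with these terms restored, and determine when the original formula is exact.
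\end{abstract}

{\small\noindent\textit{Keywords:} Covariate Adjustment, Stratified Randomization, Survival Analysis, Targeted Minimum Loss-based Estimation, Cross-fitting}

\section{Introduction}

Many randomized trials compare survival curves, and many use baseline information twice: to stratify the treatment assignment, and to adjust the analysis. Inference must then cope with dependent assignments, with censoring, and with an outcome model that may be both data-adaptive and wrong.

Under simple randomization, \citet{Diaz19} and \citet{Williams22} studied targeted minimum loss-based estimators (TMLE) for survival outcomes, and \citet{Zhang25} described a general augmentation method. Under stratified randomization, \citet{Bugni18} obtained central limit theorems, which \citet{Wang23} extended to M-estimators and the Kaplan--Meier estimator. \citet{Bannick25} allowed machine learning for uncensored outcomes, and \citet{ChenLi26} treated survival estimators under rerandomization.

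The main result of \citet[Theorem 1]{Kim26} combines these features. For a TMLE $\hat S(t,a)$ of the probability $S(t,a)$ of surviving past time $t$ in arm $a$, it states that
\begin{equation}\label{eq:claim}
\sqrt n\{\hat S(t,a)-S(t,a)\}\rightsquigarrow\N(0,V_{t,a}),\qquad
V_{t,a}=\E[\phi^2]-\frac{1-p_a}{p_a}\,\V(\E[D\mid W]).
\end{equation}
Here $p_a$ is the allocation probability, $W$ the stratum, $\phi$ the efficient influence function and $D$ its residual part. Their argument uses a von Mises remainder formula, a lemma of \citet{Williams22}, a bracketing maximal inequality, and the central limit theorem of \citet{Wang23}. We know of no other argument for this result.

\paragraph{Contributions and Organization:}
We replace these tools by a direct comparison of $\hat S(t,a)$ with the proportion of patients who would survive if all received arm $a$ and none were censored. The difference is a sum of products, and at the true weights one factor of each product is centered and independent of the other. This gives the expansion of the estimator and its variance together. With cross-fitting, the only limit theorems used are the i.i.d.\ law of large numbers and central limit theorem. The single-sample case adds three textbook facts about Donsker classes.

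The calculation also shows that \emph{\eqref{eq:claim} is false as stated}. We therefore prove a corrected statement, in which the variance is $V_{t,a}-\Gamma_A-\Gamma_C$ for two explicit terms $\Gamma_A,\Gamma_C$. It keeps the scope of the original: an arbitrarily misspecified hazard with no rate of convergence, a propensity model with covariates, any strongly balanced design, and either a single sample or cross-fitting. It yields \eqref{eq:claim} in every case within this scope where \eqref{eq:claim} is true.

The ingredients are classical. The telescoping identity is a discrete form of the representation of augmented inverse weighted estimators due to \citet{RR92}. That estimating known weights subtracts a projection from the influence function goes back to \citet{RRZ94} and \citet{vdLR03}; see \citet{Ozenne20} for such terms in survival analysis. Conditioning on all strata and assignments is the device of \citet{Bugni18}, and \citet{Bannick25} use it for data-adaptive fits much as we do. Our contribution is the short route through these ideas, and the correction.

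Section~\ref{sec:methods} states the results, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:discussion} concludes. The proofs are in Appendix~\ref{app:proofs}.

\section{Methods}\label{sec:methods}

\textbf{Setup:} The vectors $Z_i=(X_i,Y_i(0),Y_i(1),C_i(0),C_i(1))$ of covariates, potential event times and potential censoring times are i.i.d. Times lie in $\{1,\dots,T\}\cup\{\infty\}$. The stratum $W_i$ is a function of $X_i$ with finitely many values, each of positive probability, and $P^w$ is the law of $Z_i$ given $W_i=w$. We observe $X_i$, the arm $A_i\in\{0,1\}$, the time $\min(Y_i,C_i)$ and the indicator $\I{Y_i\le C_i}$. A superscript $(n)$ collects a variable over all patients. The \textbf{Identification Assumptions} are those of \citet{Kim26}.\footnote{Their (Id3) is printed with the observed data in place of $Z^{(n)}$. The observed data contain $A^{(n)}$, so we read this as a misprint. Their (Id4) conditions on $A_i=a$, which is equivalent to the form here because $A_i\indep Z_i$.}
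\begin{enumerate}[label=\textbf{(Id\arabic*)},leftmargin=*,itemsep=0pt]
\item \textbf{Consistency.} $Y_i=Y_i(A_i)$ and $C_i=C_i(A_i)$.
\item \textbf{Positivity.} $\Pr(A_i=a\mid W_i=w)=p_a\in(0,1)$ for all $a,w$.
\item \textbf{Stratified randomization.} $Z^{(n)}\indep A^{(n)}\mid W^{(n)}$, and strong balance holds: for every $w$, $\sum_i(A_i-p_1)\I{W_i=w}=o_P(\sqrt n)$.
\item \textbf{Censoring completely at random.} $C_i(a)\indep(Y_i(a),X_i)$.
\end{enumerate}
We write $P$, $\E$, $\V$ for the law, mean and variance of one pair $(A,Z)$, in which $A\indep Z$, and $\Pn$ for the sample average.

Fix $t$ and $a$, and abbreviate
\[
Y=Y(a),\quad C=C(a),\quad R=\I{A=a},\quad p=p_a,\quad \theta=S(t,a)=P(Y>t).
\]
We take $P(Y\ge t,\,C\ge t)>0$, without which the observed hazard at $t$ is undefined. For $1\le s\le t$, the following quantities are needed.
\begin{enumerate}[itemsep=0pt]
\item The hazard $h_s(x)=P(Y=s\mid Y\ge s,X=x)$ and the censoring curve $G_s=P(C\ge s)$.
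\item The weights $\omega_s=R\,\I{C\ge s}/(pG_s)$, with $\omega_0=1$.
\item For any working hazard $g=(g_1,\dots,g_t)$, the products $Q_u(g)=\prod_{u<s\le t}\{1-g_s(X)\}$, $0\le u\le t$, and the residuals
\[
\Delta_s(g)=-\I{Y\ge s}\,Q_s(g)\,\{\I{Y=s}-g_s(X)\}.
\]
\item The functions in equations (8) and (9) of \citet{Kim26}:
\[
D(g)=\sum_{s=1}^t\frac{\I{C\ge s}}{G_s}\Delta_s(g),\qquad \phi(g)=\frac Rp D(g)+Q_0(g)-\theta .
\]
\end{enumerate}

\subsection{Survival Function}

\begin{tcolorbox}[title=TMLE for the Survival Curve]
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Fit $\hat\eta=(\hat h(\cdot),\hat p(\cdot),\hat G)$, and put $\hat\omega_s=R\,\I{C\ge s}/\{\hat p(X)\hat G_s\}$. With cross-fitting, split the sample into a fixed number $J\ge2$ of folds, and use in each fold the fit from the other folds. Otherwise $J=1$ and the whole sample is used.
\item Update the hazard to $\hat h^*(x)=F(\hat\eta(x),\hat\varepsilon)$, where $F:[0,1]^t\times(0,1]^{t+1}\times\mathbb R^m\to[0,1]^t$ is a fixed $C^\infty$ map. Choose $\hat\varepsilon$ from all the data to solve the score equation
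\begin{equation}\label{eq:score}
\En:=\sum_{s=1}^t\Pn[\hat\omega_s\Delta_s(\hat h^*)]=\opn .
\end{equation}
\item Report $\hat S(t,a)=\Pn Q_0(\hat h^*)$.
\end{enumerate}
\end{tcolorbox}

The main example of $F$ is the logistic update along the clever covariate,
\begin{equation}\label{eq:update}
\logit\hat h^*_s=\logit\hat h_s-\varepsilon_s\frac{Q_s(\hat h^*)}{\hat p\,\hat G_s},\qquad s=t,t-1,\dots,1.
\end{equation}
This recursion is explicit, since $Q_s$ involves only later times. With a common coefficient $\varepsilon_s=\varepsilon$, it is the model of \citet{Kim26} with the clever covariate evaluated at the updated fit, and $\En=0$ is one equation in one unknown \citep[cf.][]{Chaffee11}. With separate coefficients, $t$ logistic regressions run backwards in time make each summand of $\En$ vanish \citep[cf.][]{Stitelman12}.

Equation \eqref{eq:score} is the defining property of a TMLE, and the decomposition that opens the proof of \citet{Kim26} relies on it. Their algorithm displays only one update, with the clever covariate evaluated at the initial fit. That update is also a smooth map $F$, and it is covered whenever it achieves \eqref{eq:score}. When it does not, it can be inconsistent (Example 3).

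We use the four assumptions of \citet{Kim26}, and write out the likelihood regularity conditions to which their proof appeals.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*,itemsep=2pt]
\item \textbf{Outcome regression.} For every stratum and fold, $\|\hat h-\tilde h\|_{L^2(P^w)}=\opo$. The fixed limit $\tilde h$ takes values in $(0,1)^t$ and need not equal $h$.
\item \textbf{Censoring and propensity models.} $\hat G$ is the nonparametric maximum likelihood estimator in arm $a$. That is, counting in the training sample,
\[
\hat G_1=1,\qquad \frac{\hat G_{u+1}}{\hat G_u}=\frac{\#\{A=a,\ Y>u,\ C>u\}}{\#\{A=a,\ Y>u,\ C\ge u\}} .
\]
The propensity score is $\hat p=p_{\hat\beta}$, where $p_\beta(x)=\expit\ell_\beta(x)$ is a parametric model for $R$ with $p_{\beta_0}\equiv p$, and $\hat\beta$ is a consistent root of the likelihood equation. Near $\beta_0$, the first two derivatives $\dot\ell_\beta(x),\ddot\ell_\beta(x)$ are continuous in $\beta$ and bounded by some $L(x)$ with $\E L^2<\infty$. The matrix $\E[\dot\ell_{\beta_0}\dot\ell_{\beta_0}^\top]$ is nonsingular.
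\item \textbf{Model complexity.} If $J=1$, then with probability tending to one each $\hat h_s$ lies in a fixed class that is $P^w$-Donsker for every $w$. If $J\ge2$, the learner is unrestricted. The folds depend only on $(W^{(n)},A^{(n)})$ and external randomness, and each receives a share $1/J$ of every stratum-by-arm group up to $O_P(\sqrt n)$ patients, as in a random split.
\item \textbf{Targeting step.} $\hat\varepsilon$ converges in probability to a constant $\tilde\varepsilon$.
\end{enumerate}
Separate propensity fits in each stratum are covered by stacking their parameters. When $J=1$, one may also impose (A1) and (A3) directly on the final fit, as the original proof does, and let $F$ return its hazard argument. This covers updating until convergence.

Let $\tilde\eta=(\tilde h,p,G)$, and let $h^*=F(\tilde\eta,\tilde\varepsilon)$ be the limit of the targeted hazard. From now on $Q_u,\Delta_s,D,\phi$ and $V_{t,a}$ are evaluated at $h^*$. For $0\le u<t$, define the prediction error
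\[
r_u=\I{Y>t}-\I{Y>u}\,Q_u ,
\]
and set
\[
b_0=\dot\ell_{\beta_0}(X),\quad v_0=\frac{1-p}{p};\qquad\quad
b_u=\I{Y>u},\quad v_u=\frac1{pG_{u+1}}-\frac1{pG_u}\quad(u\ge1).
\]
Let $\bar r_u=b_u^\top\E[b_ub_u^\top]^{-1}\E[b_ur_u]$ be the least squares projection of $r_u$ on $b_u$. If the known value $\hat p=p$ is used, set $\bar r_0=0$.

\begin{theorem}[Asymptotic Normality under Stratified Randomization]\label{thm:main}
Under (Id1)--(Id4) and (A1)--(A4), the TMLE satisfies
\begin{equation}\label{eq:linear}
\hat S(t,a)-S(t,a)=\Pn\psi+\opn,\qquad \psi=\phi-\sum_{u=0}^{t-1}(\omega_{u+1}-\omega_u)\,\bar r_u,
\end{equation}
and
\[
\sqrt n\{\hat S(t,a)-S(t,a)\}\rightsquigarrow\N(0,\,V_{t,a}-\Gamma_A-\Gamma_C),
\]
where $V_{t,a}$ is given in \eqref{eq:claim} and
\[
\Gamma_A=v_0\,\E[\V(r_0\mid W)-\V(r_0-\bar r_0\mid W)],\qquad
\Gamma_C=\sum_{u=1}^{t-1}v_u\frac{(\E r_u)^2}{P(Y>u)} .
\]
If the coordinates of $b_0$ span the stratum indicators, then $\Gamma_A=v_0\,\E[\V(\bar r_0\mid W)]\ge0$.
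\end{theorem}

\begin{corollary}[The Original Variance]\label{cor:original}
Under the same assumptions, \eqref{eq:claim} holds if and only if $\Gamma_A+\Gamma_C=0$. In particular, it holds in each of the following cases.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $h^*=h$. For either version of \eqref{eq:update}, this follows from $\tilde h=h$.
\item The propensity score is known or modeled on the strata alone, and $G_t=1$.
\item The propensity score is known or modeled on the strata alone, and \eqref{eq:update} is fitted with separate coefficients.
\end{enumerate}
In (ii) and (iii), the hazard may be arbitrarily misspecified.
\end{corollary}

The two extra terms correspond to the remainders called $B_{n,1}^{(w,\beta)}$ and $B_{n,1}^{(w,C)}$ in Appendix A.2 of \citet{Kim26}. These are discarded there on the ground that the survival estimate is consistent. Double robustness does make the \emph{marginal} estimate consistent. The step, however, uses consistency of the estimate \emph{conditional on covariates}, which fails under misspecification.

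\subsection{Functionals of the Survival Curve}

Risk differences, restricted means, and risk, odds and win ratios are differentiable functions of the vector $S=(S(t,a))_{t,a}$ wherever their denominators are nonzero. Write $\psi_{t,a}$ for the function in \eqref{eq:linear}, and put
\begin{equation}\label{eq:sigma}
\sigma^2(f)=\V(f)-\E\big[(\E[f\mid A,W]-\E[f\mid W])^2\big].
\end{equation}

\begin{corollary}\label{cor:functionals}
If the assumptions hold for every $(t,a)$ and $\Psi$ is differentiable at $S$, then
\[
\sqrt n\{\Psi(\hat S)-\Psi(S)\}\rightsquigarrow\N\Big(0,\ \sigma^2\Big(\sum_{t,a}\partial_{t,a}\Psi(S)\,\psi_{t,a}\Big)\Big).
\]
\end{corollary}

\section{Examples}\label{sec:examples}

All three examples have one stratum, permuted blocks of size two, $p=1/2$, $J=1$ and $t=T$. In the first two, a single update solves \eqref{eq:score} exactly. The TMLE then reduces to a familiar estimator, whose variance can be checked without Theorem~\ref{thm:main}.

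\subsection*{Example 1: The Propensity Term}
Let $T=1$, with no censoring. Let $X=(X',X'')$ be a pair of independent uniform signs, with
\[
P(Y>1\mid X)=\tfrac12+\tfrac15(X'+X'').
\]
Take $\hat h\equiv1/2$, and fit the propensity score by logistic regression on $(1,X')$. The score $\En$ is monotone in $\varepsilon$ and converges to $1/2-\expit(2\varepsilon)$. Hence $\tilde\varepsilon=0$, $h^*\equiv1/2$, and all the assumptions hold.

Here $\phi=2R(\I{Y>1}-1/2)$, so \eqref{eq:claim} gives the variance $0.50$. Evaluating $\phi$ and $D$ at the true hazard instead gives $1/2-2/25=0.42$. But $\bar r_0=X'/5$ and $\Gamma_A=1/25$, so the limiting variance is $0.46$, and \eqref{eq:claim} fails on either reading.

As a check, the propensity model is saturated in $X'$, so $\En=0$ makes $\hat S$ the mean post-stratified on $X'$. Its asymptotic variance is $\frac1{25}+2(\frac14-\frac1{25})=0.46$.

\subsection*{Example 2: The Censoring Term}
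Let $T=2$, with no covariates, $h=(1/4,3/4)$ and $G_2=1/2$. Let $\hat p=\Pn R$, and let $\hat h$ list the two empirical hazards in the wrong order, so that $\tilde h=(3/4,1/4)$. The product $Q_0(\hat h)$ is still the Kaplan--Meier estimate.

The averages $\Pn[\hat\omega_s\I{Y>s-1}]$ and $\Pn[\hat\omega_s\I{Y>s}]$ are the Kaplan--Meier estimates at $s-1$ and $s$. By \eqref{eq:telescope} below, $\En$ therefore telescopes to zero at $\varepsilon=0$. So $\hat\varepsilon=0$ and $\hat S$ is the Kaplan--Meier estimator.

Now $r_1=\I{Y>2}-\frac34\I{Y>1}$ and $v_1=2$, which give $V_{t,a}=123/128$, $\Gamma_A=0$ and $\Gamma_C=48/128$. The limiting variance is $75/128$, in agreement with Greenwood's formula.

\subsection*{Example 3: The Score Equation}
Let $T=2$, with no covariates or censoring, $h=(1/2,29/30)$ and $\hat h=(1/2,1/2)$. Run one logistic update with the clever covariate frozen at $\hat h$. In the limit, the updated survival factors are $\expit\varepsilon$ and $\expit2\varepsilon$, and the likelihood equation is
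\[
\expit\varepsilon+\expit2\varepsilon=8/15 .
\]
By monotonicity, $\hat\varepsilon$ converges to the root $-\log2$. The plug-in estimate tends to $1/15$, whereas $\theta=1/60$. Thus \eqref{eq:score} cannot be left out of the definition of the estimator.

\section{Discussion}\label{sec:discussion}

Being assigned to the other arm acts like being censored at time zero. Each time $u$ then adds one term to the full-data variance $\theta(1-\theta)$, proportional to the mean square of the prediction error $r_u$; see \eqref{eq:variance}. Stratification centers the time-zero error within strata, and estimating the weights replaces each error by a regression residual.

For practice the correction is mostly reassuring. If the propensity model has an intercept in each stratum, intervals based on a consistent estimate of $V_{t,a}$ remain asymptotically valid, although they may be conservative. Corollary~\ref{cor:original}(iii) gives a simple way to make them exact.

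Like \citet{Kim26}, we rely on discrete time, finitely many strata, censoring completely at random and, under cross-fitting, a fluctuation parameter of fixed dimension. We make no claim outside this setting.

\begin{thebibliography}{99}\small
\bibitem[Bannick et~al.(2025)]{Bannick25} M.~S. Bannick, J.~Shao, J.~Liu, Y.~Du, Y.~Yi, and T.~Ye. A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. \emph{Biometrika}, 112(3):asaf029, 2025.
\bibitem[Bugni et~al.(2018)]{Bugni18} F.~A. Bugni, I.~A. Canay, and A.~M. Shaikh. Inference under covariate-adaptive randomization. \emph{Journal of the American Statistical Association}, 113:1784--1796, 2018.
\bibitem[Chaffee and van~der Laan(2011)]{Chaffee11} P.~Chaffee and M.~J. van~der Laan. Targeted minimum loss based estimation based on directly solving the efficient influence curve equation. U.C. Berkeley Division of Biostatistics Working Paper 287, 2011.
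\bibitem[Chen and Li(2026)]{ChenLi26} X.~Chen and F.~Li. Asymptotic theory of rerandomization for survival analysis. arXiv:2604.23393, 2026.
\bibitem[D\'iaz et~al.(2019)]{Diaz19} I.~D\'iaz, E.~Colantuoni, D.~F. Hanley, and M.~Rosenblum. Improved precision in the analysis of randomized trials with survival outcomes, without assuming proportional hazards. \emph{Lifetime Data Analysis}, 25:439--468, 2019.
\bibitem[Kim et~al.(2026)]{Kim26} R.~C. Kim, B.~Gilbert, R.~Zabih, M.~Santacatterina, and I.~D\'iaz. Data-adaptive and model-robust covariate adjustment for time-to-event outcomes in stratified trials. arXiv:2604.28047, 2026.
\bibitem[Ozenne et~al.(2020)]{Ozenne20} B.~Ozenne, T.~Scheike, L.~St{\ae}rk, and T.~Gerds. On the estimation of average treatment effects with right-censored time to event outcome and competing risks. \emph{Biometrical Journal}, 62:751--763, 2020.
\bibitem[Robins and Rotnitzky(1992)]{RR92} J.~M. Robins and A.~Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues}, pages 297--331. Birkh\"auser, 1992.
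\bibitem[Robins et~al.(1994)]{RRZ94} J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866, 1994.
\bibitem[Stitelman et~al.(2012)]{Stitelman12} O.~M. Stitelman, V.~De~Gruttola, and M.~J. van~der Laan. A general implementation of TMLE for longitudinal data applied to causal inference in survival analysis. \emph{International Journal of Biostatistics}, 8(1), Article 26, 2012.
\bibitem[van~der Laan and Robins(2003)]{vdLR03} M.~J. van~der Laan and J.~M. Robins. \emph{Unified Methods for Censored Longitudinal Data and Causality}. Springer, 2003.
\bibitem[van~der Vaart(1998)]{VDV98} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[van~der Vaart and Wellner(1996)]{VDVW96} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
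\bibitem[Wang et~al.(2023)]{Wang23} B.~Wang, R.~Susukida, R.~Mojtabai, M.~Amin-Esmaeili, and M.~Rosenblum. Model-robust inference for clinical trials that improve precision by stratified randomization and covariate adjustment. \emph{Journal of the American Statistical Association}, 118:1152--1163, 2023.
\bibitem[Williams et~al.(2022)]{Williams22} N.~Williams, M.~Rosenblum, and I.~D\'iaz. Optimising precision and power by machine learning in randomised trials with ordinal and time-to-event outcomes with an application to COVID-19. \emph{Journal of the Royal Statistical Society, Series A}, 185:2156--2178, 2022.
\bibitem[Zhang et~al.(2025)]{Zhang25} Z.~Zhang, Y.~Wang, and D.~Xi. A unified approach to covariate adjustment for survival endpoints in randomized clinical trials. arXiv:2505.05338, 2025.
\end{thebibliography}

\clearpage
\appendix
\begin{center}
\textbf{\large Supplementary Materials to\\ ``\titleString''}
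\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Helper Quantities and Lemmas}

\textbf{Telescoping.} Since $Q_{s-1}(g)=(1-g_s)Q_s(g)$, every working hazard $g$ satisfies
\begin{equation}\label{eq:telescope}
\Delta_s(g)=\I{Y>s}\,Q_s(g)-\I{Y>s-1}\,Q_{s-1}(g).
\end{equation}
Hence $Q_0(g)+\sum_s\Delta_s(g)=\I{Y>t}$, and $\sum_{s>u}\Delta_s=r_u$.

\medskip\noindent
\textbf{Weights.} The weights are functions of $(A,C)$, so under $P$ they are independent of $(X,Y)$. They satisfy $\E\omega_s=1$, and $\E[\omega_s\omega_{s'}]=1/(pG_s)$ for $1\le s\le s'$. The increments $\xi_u=\omega_{u+1}-\omega_u$ are therefore centered and orthogonal, with $\E\xi_u^2=v_u$. Also $\xi_0=R/p-1$, and $\E[\xi_u\mid A]=0$ for $u\ge1$.

\medskip\noindent
\textbf{Cells.} The \emph{design} is the list of all strata, assignments and fold labels. A \emph{cell} $c$ consists of the $n_c$ patients who share a fold $j$, a stratum $w$ and an arm $a'$. By (Id3), given the design, the cells are independent i.i.d.\ samples from the laws $P^c=P(\cdot\mid W=w,A=a')$.

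Let $n_j$ be the size of fold $j$, and let $\pi_c=P(W=w)p_{a'}$. By strong balance and (A3), $n_j/n\to1/J$ in probability and $n_c/n_j-\pi_c=\Opn$. Write $\Pn^c$, $\Pn^j$ and $\Pn^{-j}$ for the averages over a cell, a fold and that fold's training sample. Summing over the cells of fold $j$ gives
\begin{equation}\label{eq:cells}
(\Pn^j-P)f=\sum_c\frac{n_c}{n_j}(\Pn^c-P^c)f+\sum_c\Big(\frac{n_c}{n_j}-\pi_c\Big)P^cf .
\end{equation}

\begin{lemma}[Fixed Functions]\label{lem:fixed}
If $f(A,Z)$ is integrable, then $(\Pn^j-P)f=\opo$. If it is square integrable, then $(\Pn^j-P)f=\Opn$ and $\sqrt n(\Pn-P)f\rightsquigarrow\N(0,\sigma^2(f))$.
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:cells}, by the law of large numbers and Chebyshev's inequality in each cell. For the third, ignore the folds and split $f-Pf$ into the orthogonal parts
\[
f_1=f-\E[f\mid A,W],\qquad f_2=\E[f\mid A,W]-\E[f\mid W],\qquad f_3=\E[f\mid W]-Pf .
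\]
The part $f_2$ is $A-p_1$ times a function of $W$, so $\sqrt n\,\Pn f_2=\opo$ by strong balance. Let $\chi_c$ be the characteristic function of $f_1$ under $P^c$. Given the design, $\sqrt n\,\Pn f_1$ has characteristic function $\prod_c\chi_c(z/\sqrt n)^{n_c}$, which tends in probability to $\exp(-z^2Pf_1^2/2)$. Finally, $\sqrt n\,\Pn f_3$ is determined by the design and obeys the i.i.d.\ central limit theorem. By bounded convergence, the characteristic function of $\sqrt n\,\Pn(f_1+f_3)$ tends to $\exp\{-z^2(Pf_1^2+Pf_3^2)/2\}$. By orthogonality, $Pf_1^2+Pf_3^2=\sigma^2(f)$.
\end{proof}

\begin{lemma}[Estimated Weights]\label{lem:weights}
We have $\max_i|\hat p(X_i)-p|=\opo$, $\hat G-G=\opo$, $\Pn(\hat\omega_s-\omega_s)^2=O_P(1/n)$, and
\begin{equation}\label{eq:weights}
\sum_{s=1}^t\Pn[(\hat\omega_s-\omega_s)\Delta_s]=-\sum_{u=0}^{t-1}\Pn[\xi_u\bar r_u]+\opn .
\end{equation}
\end{lemma}

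\begin{proof}
Work on fold $j$, and measure the size of functions in $L^2(\Pn^j)$. By Lemma~\ref{lem:fixed},
\[
\hat\alpha_u:=\E[b_ub_u^\top]^{-1}\,\Pn^{-j}[\xi_ub_u]=\Opn .
\]
Factor $\hat\omega_s=\omega_s\prod_{u<s}(1+\kappa_u)$, where $1+\kappa_0=p/\hat p(X)$ and $1+\kappa_u=G_{u+1}\hat G_u/(G_u\hat G_{u+1})$ for $u\ge1$. For $u\ge1$, the formula for $\hat G$ gives
\[
\kappa_u=-\frac{\Pn^{-j}[\xi_ub_u]}{\Pn^{-j}[\omega_{u+1}b_u]}=-\hat\alpha_u+\opn .
\]

If $\hat p=p$, then $\kappa_0=0$ and the terms with $u=0$ are absent. Otherwise, expand the likelihood equation $\Pn^{-j}[(R-p_{\hat\beta})\dot\ell_{\hat\beta}]=0$ around $\beta_0$. The derivative of its summand is $(R-p_\beta)\ddot\ell_\beta-p_\beta(1-p_\beta)\dot\ell_\beta\dot\ell_\beta^\top$, which is continuous in $\beta$ and dominated by $L+L^2$. Apply Lemma~\ref{lem:fixed} to its value at $\beta_0$ and to its oscillation on small balls. This shows that its sample average tends to $-p(1-p)\E[b_0b_0^\top]$, uniformly between $\beta_0$ and $\hat\beta$. As $R-p=p\xi_0$, we get
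\[
(1-p)(\hat\beta-\beta_0)=\hat\alpha_0+\opn .
\]
The function $\zeta=\ell_{\hat\beta}-\ell_{\beta_0}$ satisfies $|\zeta|\le L|\hat\beta-\beta_0|$ and $|\zeta-b_0^\top(\hat\beta-\beta_0)|\le L|\hat\beta-\beta_0|^2$. Since $\E L^2<\infty$, we have $\max_iL(X_i)=o_P(\sqrt n)$, so $\max_i|\zeta(X_i)|=\opo$. Therefore
\[
\kappa_0=(1-p)(e^{-\zeta}-1)=-b_0^\top\hat\alpha_0+\opn .
\]

Only $\kappa_0$ varies between patients, so multiplying out gives $\hat\omega_s-\omega_s=\omega_s\sum_{u<s}\kappa_u+O_P(1/n)$. The first three claims follow. For $1\le u<s$ we have $\Delta_s=b_u\Delta_s$, and so
\[
\sum_s\Pn^j[(\hat\omega_s-\omega_s)\Delta_s]=-\sum_u\hat\alpha_u^\top\,\Pn^j\Big[b_u\sum_{s>u}\omega_s\Delta_s\Big]+\opn .
\]
The last average tends to $\E[b_ur_u]$, and $\hat\alpha_u^\top\E[b_ur_u]=\Pn^{-j}[\xi_u\bar r_u]$. It remains to average over folds. For $f=\xi_u\bar r_u$, both $\sum_j(n_j/n)\Pn^{-j}f$ and $\Pn f$ are combinations of the fold averages $\Pn^jf=\Opn$, with coefficients tending to $1/J$. They differ by $\opn$, which proves \eqref{eq:weights}.
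\end{proof}

The single-sample case of the next lemma uses three standard facts about i.i.d.\ samples, with outer probability understood where needed.
\begin{enumerate}[label=(D\arabic*),leftmargin=*,itemsep=0pt]
\item A uniformly bounded class $\{f_\beta\}$ indexed by a bounded Euclidean set, with $|f_\beta-f_{\beta'}|\le L|\beta-\beta'|$ and $L$ square integrable, is Donsker \citep[Example 19.7]{VDV98}.
\item If $\mathcal F_1,\dots,\mathcal F_d$ are uniformly bounded Donsker classes and $\Phi$ is Lipschitz, then $\{\Phi(f_1,\dots,f_d):f_i\in\mathcal F_i\}$ is Donsker \citep[Theorem 2.10.6]{VDVW96}.
\item If $\mathbb G_N$ is the empirical process of $N$ observations on a Donsker class, then for all $\gamma>0$,
$\lim_{\rho\downarrow0}\limsup_N\Pr(\sup_{\|f-f'\|_2\le\rho}|\mathbb G_N(f-f')|>\gamma)=0$ \citep[Section 2.1.2]{VDVW96}.
\end{enumerate}

\begin{lemma}[Estimated Hazard]\label{lem:hazard}
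Let $k(A,Z)$ be bounded, and let $q$ be a real $C^\infty$ function on the domain of $F$. Put $\hat q=q(\hat\eta(X),\hat\varepsilon)$ and $\tilde q=q(\tilde\eta(X),\tilde\varepsilon)$. Then $\Pn[k\hat q]=\E[k\tilde q]+\opo$. If $\E[k\mid X]=0$, then $\Pn[k(\hat q-\tilde q)]=\opn$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:weights}, with probability tending to one, truncating $\hat p$ and $\hat G$ below at $pG_t/2$ changes none of their values on the sample. By (A4), we may thus assume that the arguments of $q$ lie in a compact box, on which $q$ is Lipschitz with bounded derivatives.

Fix a fold $j$ and put $\hat f=k(\hat q-\tilde q)$. By (A1), (A2) and (A4), $P\hat f^2=\opo$. Hence the second sum in \eqref{eq:cells} is $\opn$ at $f=\hat f$. Moreover $P\hat f=\opo$, and $P\hat f=0$ if $\E[k\mid X]=0$. In view of Lemma~\ref{lem:fixed}, it suffices to show that $\mathbb G_c\hat f=\opo$ for each cell, where $\mathbb G_c=\sqrt{n_c}(\Pn^c-P^c)$.

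\medskip\noindent\textbf{Donsker case.}
The function $\hat f$ is a Lipschitz function of $k$, $\tilde q$, $\hat h$, $p_{\hat\beta}$ and the constants $\hat G,\hat\varepsilon$. By (A3), (D1) and (D2), with probability tending to one it lies in a fixed $P^c$-Donsker class, to which we add the zero function. Given the design, $\mathbb G_c$ is an i.i.d.\ empirical process, and $n_c\to\infty$ in probability. Since $P^c\hat f^2=\opo$, (D3) gives the claim.

\medskip\noindent\textbf{Cross-fitted case.}
Condition on the design, the training sample and any randomness in the learner. Then $\hat\eta$ is fixed and the cell is still i.i.d. Put
\[
H(y)=\mathbb G_c\big[k\{q(\hat\eta,\tilde\varepsilon+y)-\tilde q\}\big],\qquad\text{so that}\quad \mathbb G_c\hat f=H(\hat\varepsilon-\tilde\varepsilon).
\]
The variable $H(0)$ is centered with conditional variance $\opo$, so $H(0)=\opo$. For $\rho\le1$, the fundamental theorem of calculus in each coordinate gives
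\[
\sup_{|y|_\infty\le\rho}|H(y)-H(0)|\le\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}\int_{[-\rho,\rho]^I}|\partial_IH(y_I,0)|\,dy_I ,
\]
where $\partial_I$ differentiates once in each coordinate of $I$. For scalar $\varepsilon$, the right side is just $\int_{-\rho}^{\rho}|H'|$. Each $\partial_IH(y)$ is $\mathbb G_c$ applied to a function bounded by a constant $K$, so its mean absolute value is at most $K$. The right side therefore has mean at most $K\{(1+2\rho)^m-1\}$. Use Markov's inequality and (A4), and let $\rho\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Write $\hat\Delta_s=\Delta_s(\hat h^*)$. By \eqref{eq:telescope}, we have the exact identity
\[
\hat S(t,a)+\En=\Pn\I{Y>t}+\sum_s\Pn[(\hat\omega_s-1)\hat\Delta_s].
\]
The same identity at the limits, followed by $\omega_s-1=\sum_{u<s}\xi_u$, gives
\begin{equation}\label{eq:phi}
\phi=\I{Y>t}-\theta+\sum_s(\omega_s-1)\Delta_s=\I{Y>t}-\theta+\sum_u\xi_ur_u .
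\end{equation}
Subtracting yields
\begin{align*}
\hat S(t,a)+\En-\theta={}&\underbrace{\Pn\phi+\sum_s\Pn[(\hat\omega_s-\omega_s)\Delta_s]}_{\text{effective term}}\\
&+\underbrace{\sum_s\Pn[(\omega_s-1)(\hat\Delta_s-\Delta_s)]}_{\text{empirical process term}}
+\underbrace{\sum_s\Pn[(\hat\omega_s-\omega_s)(\hat\Delta_s-\Delta_s)]}_{\text{remainder term}} .
\end{align*}

\subsubsection*{Empirical Process Term}
By \eqref{eq:telescope}, this is a finite sum of terms $\pm\Pn[k(\hat q-\tilde q)]$, with $q=Q_u\circ F$ and $k=(\omega_s-1)\I{Y>u}$. Since $\E[k\mid X]=0$, it is $\opn$ by Lemma~\ref{lem:hazard}.

\subsubsection*{Remainder Term}
For the same $q$, expanding the square and using the first claim of Lemma~\ref{lem:hazard} gives $\Pn(\hat q-\tilde q)^2=\opo$. Hence $\Pn(\hat\Delta_s-\Delta_s)^2=\opo$. By Cauchy--Schwarz and Lemma~\ref{lem:weights}, the remainder is $\opn$.

\subsubsection*{Effective Term}
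By \eqref{eq:weights}, this equals $\Pn\psi+\opn$. Together with \eqref{eq:score}, that proves \eqref{eq:linear}. Lemma~\ref{lem:fixed} then gives the limit $\N(0,\sigma^2(\psi))$.

\subsubsection*{Final Asymptotic Distribution}
Consider any $f=\I{Y>t}-\theta+\sum_u\xi_ue_u$, where the $e_u$ are square integrable functions of $(X,Y)$. By the properties of the weights, its summands are orthogonal, and $\E[f\mid A,W]-\E[f\mid W]=\xi_0\E[e_0\mid W]$. So \eqref{eq:sigma} becomes
\begin{equation}\label{eq:variance}
\sigma^2(f)=\E f^2-v_0\E\big[\E[e_0\mid W]^2\big]=\theta(1-\theta)+v_0\,\E[\V(e_0\mid W)]+\sum_{u=1}^{t-1}v_u\,\E e_u^2 .
\end{equation}
By \eqref{eq:phi}, $\phi$ has this form with $e_u=r_u$, and $\psi$ has it with $e_u=r_u-\bar r_u$. For $u\ge1$,
\[
\E r_u^2-\E(r_u-\bar r_u)^2=\E\bar r_u^2=(\E r_u)^2/P(Y>u).
\]
Therefore $\sigma^2(\psi)=\sigma^2(\phi)-\Gamma_A-\Gamma_C$.

To identify $\sigma^2(\phi)$, note that \eqref{eq:telescope} writes $\hat\omega_s\hat\Delta_s$ as a difference of two terms of the form $k\hat q$. By Lemma~\ref{lem:hazard},
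\begin{equation}\label{eq:limitscore}
\Pn[\hat\omega_s\hat\Delta_s]=\E\Delta_s+\opo .
\end{equation}
Summing over $s$ and using \eqref{eq:score} gives $\E r_0=0$. Also $\E[D\mid X,Y]=\sum_s\Delta_s=r_0$. Thus $\E[\E[r_0\mid W]^2]=\V(\E[D\mid W])$, and the first equality in \eqref{eq:variance} reads $\sigma^2(\phi)=V_{t,a}$.

Finally, suppose that $b_0$ spans the stratum indicators. Then $r_0-\bar r_0$ has mean zero given $W$ and is orthogonal to $\bar r_0$. Hence $\E[\operatorname{Cov}(r_0-\bar r_0,\bar r_0\mid W)]=0$, and $\Gamma_A=v_0\E[\V(\bar r_0\mid W)]$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
The equivalence is immediate from Theorem~\ref{thm:main}.

(i) If $h^*=h$, then $r_u$ has mean zero given $(X,\I{Y>u})$, so every $\bar r_u$ vanishes and $\Gamma_A=\Gamma_C=0$. Now suppose that $\tilde h=h$ and that \eqref{eq:update} is used. Then $\E\Delta_s=\E[\I{Y\ge s}Q_s(h^*_s-h_s)]$ has the sign of $-\tilde\varepsilon_s$. By \eqref{eq:limitscore}, these expectations sum to zero with a common coefficient, and each is zero with separate coefficients. In both cases $\tilde\varepsilon=0$, so $h^*=h$.

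(ii) and (iii) Here $\bar r_0$ is a function of $W$, so $\Gamma_A=0$. In (ii), $v_u=0$ for $u\ge1$. In (iii), \eqref{eq:limitscore} gives $\E\Delta_s=0$ for every $s$, so $\E r_u=0$ for every $u$. Either way $\Gamma_C=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:functionals}]
By \eqref{eq:linear} and differentiability,
\[
\Psi(\hat S)-\Psi(S)=\Pn\sum_{t,a}\partial_{t,a}\Psi(S)\,\psi_{t,a}+\opn .
\]
Apply Lemma~\ref{lem:fixed}.
\end{proof}

\end{document}
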